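# Memory Capacity of Saturating Matrix Recurrent Networks: The Shannon Limit and the Value of External Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

The Fisher memory of a noisy recurrent neural network (RNN) is well understood when its dynamics are linear. An $N\times N$ state then has capacity at most $N^2$, and only $O(N)$ if the dynamic range is finite. In this paper, we determine the capacity of the nonlinear matrix RNN. For $\tanh$ neurons with bounded total synaptic weight and small noise variance $\varepsilon$, the optimal capacity per neuron as $N\to\infty$ is
$$\log(1/\varepsilon)-\Theta\big(\log\log(1/\varepsilon)\big).$$
The first term is the Shannon limit, which no connectivity and no external memory can exceed. The second term is unavoidable without external memory and disappears with it. We also characterize the attainable memory curves. With lags measured in units of $N^2\log(1/\varepsilon)$, a non-increasing curve $g$ is attainable exactly when $\int_0^\infty\log\frac{1}{1-g}\le 1$. Thus saturation raises the optimal capacity beyond the linear ceiling, the matrix representation loses nothing to leading order, and the best external memory adds $\Theta(\log\log(1/\varepsilon))$ per neuron.

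## 1. Introduction

A recurrent network remembers its inputs through the traces they leave in its state, and noise gradually erases these traces. Ganguli et al. [1] measured what remains by Fisher information. They showed that a linear network of $n$ neurons has capacity at most $n$. If the neurons saturate and have to be kept in their linear range, the capacity falls to $O(\sqrt n)$. Toyoizumi [2] later used saturation to remove noise, and obtained a memory lifetime of order $n/\log n$.

Matrix RNNs [3] arrange $n=N^2$ neurons in a matrix and update it by the map $\mathbf X\mapsto \mathbf U^T\mathbf X\mathbf V+\mathbf B$. They have $O(n)$ parameters, whereas a dense network has $n^2$. Renanse et al. [4] began the study of their Fisher memory, with three questions in view. How does the matrix representation compare with the vector representation? What does a saturating non-linearity do to the capacity? How much is gained from an external memory, such as a queue of past states or a neural Turing machine (NTM) [5]? Their analysis gives the bound $N^2$, and suggests that saturation tightens it and that external memory brings a large increase. It concerns the linearized dynamics, which they identify as a limitation.

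In this paper, we answer the three questions for the optimal capacity of the nonlinear dynamics. Write $L=\log(1/\varepsilon)$. Let $\mathcal C_N$ be the largest capacity of an $N\times N$ $\tanh$ network in which every neuron has total synaptic weight at most $\Lambda$, for a fixed $\Lambda\ge 9$. Let $\mathcal C_N^{\rm ext}$ be the corresponding quantity with an arbitrary external memory. For every sufficiently small fixed $\varepsilon$, we prove
$$
L-35\log L\;\le\;\liminf_{N\to\infty}\frac{\mathcal C_N}{N^2}\;\le\;\limsup_{N\to\infty}\frac{\mathcal C_N}{N^2}\;\le\;L-\log L+O(1),\tag{1}
$$
$$
\lim_{N\to\infty}\frac{\mathcal C_N^{\rm ext}}{N^2}=\log\Big(1+\frac{\Lambda^2}{\varepsilon}\Big)=L+O(1).\tag{2}
$$
The upper bound in Eq. 1 also holds for dense vector networks. The lower bound follows from a stronger theorem, which realizes any prescribed memory curve within an information budget.

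The main results are the two sides of Eq. 1. For the lower bound, almost every neuron has to hold an analog value with nearly all the precision that the noise allows. The values must survive for about $N^2$ steps, and the circuits that restore them consist of the same noisy neurons. For the upper bound, we show that a smooth network which fills its state space cannot remove noise within $cL$ steps, for a small constant $c$.

Section 2 reviews earlier work and defines the model. Section 3 proves Eq. 2 and the upper bound in Eq. 1. Section 4 builds the components of our network, and Section 5 assembles them. Section 6 discusses limitations and open problems.

## 2. Background

### 2.1 Memory Capacity in Noisy Recurrent Networks

One family of definitions measures how well a linear readout reconstructs past inputs [6]. Such capacities are at most the number of neurons, whatever the dynamics [7]. Fisher memory does not restrict the readout. Its theory is mostly linear, and covers echo state networks [8] and, recently, finite horizons [9]. For random nonlinear networks it has been computed in a mean-field approximation [10].

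Our arguments draw on several existing ideas. Barnes and Özgür [11] bound the trace of a Fisher matrix by mutual information, and Lemma 1(b) is a rate-distortion form of the Gaussian case of their bound. Braverman et al. [12] measure the memory of a noisy dynamical system by the mutual information between consecutive states, which is logarithmic in the noise level. Our comparison of entropy with Jacobians in Theorem 2 is in the spirit of Ruelle's inequality [13].

Reliable computation by bundles of unreliable units is due to von Neumann [14], and is also the mechanism of [2]. Taylor [15] showed that unreliable binary components can store static data with constant redundancy. Our error corrector is a variant of the expander constructions in [16, 17]. Recirculating delay lines and successive-approximation converters are classical engineering devices. These storage results allow a constant-factor overhead, while Eq. 1 requires the relative overhead to vanish.

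### 2.2 Saturating Networks with Matrix Representation

Let $f:\mathbb R\to(-1,1)$ be real analytic, odd, and concave on $[0,\infty)$, with $f'(0)=1$, $f(\infty)=1$ and $f''$ bounded. Then $0<f'\le1$. Fix $\lambda$ with $f(\lambda/6)\ge 7/8$, which forces $\lambda\ge 21/4$, and fix $\Lambda\ge\lambda$. For $f=\tanh$ we may take $\lambda=9$. Logistic neurons reduce to this case by an affine change of variables.

We study the system
$$
\mathbf X(t)=f(\mathbf H(t)),\qquad \mathbf H(t)=\mathbf D(t)+\mathbf W s(t)+\mathbf Z(t).\tag{3}
$$
All matrices are $N\times N$, the signal $s(t)$ is scalar, and $\|\mathbf W\|_F=1$. The entries of $\mathbf Z(t)$ are independent $\mathcal N(0,\varepsilon)$ variables, independent of the past. We call $\mathbf D(t)$ the *drive*. Throughout, $\sigma=\sqrt\varepsilon$, $L=\log(1/\varepsilon)$, and logarithms are natural.

**Definition 1** (Plain and Memory-Augmented Networks). The network is *plain* if
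$$
\mathbf D(t)=\mathbf U^T\mathbf X(t-1)\mathbf V+\mathbf B,\qquad \max_{i,j}\Big(\sum_{k,l}|U_{ki}V_{lj}|+|B_{ij}|\Big)\le\Lambda .
$$
The maximum is called its *gain*. The network is *memory-augmented* if $\mathbf D(t)$ is any fixed measurable function of $\mathbf X(t-1),\mathbf X(t-2),\dots$, and at $s\equiv0$ it is run in a stationary regime with $\mathbb E\|\mathbf D(t)\|_F^2\le\Lambda^2N^2$.

A plain network is the system of [4] with the bias matrix of [3] retained. Some bound on the weights is needed, since arbitrarily large weights would defeat the noise. Because the drive is bounded, Doeblin's condition holds, and the network has a unique stationary regime at $s\equiv 0$.

The memory-augmented class contains the plain networks. It also allows the drive to be read from a queue or an NTM memory that is noiseless and of any size.

### 2.3 The Fisher memory curve

Take the stationary network at $s\equiv0$ and change the single input $s(-k)$.

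**Definition 2** (Memory Capacity). $J(k)$ is $\varepsilon$ times the Fisher information of $\mathbf X(0)$ about $s(-k)$, evaluated at $s(-k)=0$. The capacity is $J_{tot}=\sum_{k\ge0}J(k)$. Its suprema over plain and over memory-augmented networks are $\mathcal C_N$ and $\mathcal C_N^{\rm ext}$.

As in [1, 4], information is measured in the current state, relative to the input Fisher information $1/\varepsilon$. Put $\xi_k=\operatorname{Tr}(\mathbf W^T\mathbf Z(-k))/\sigma$. These are independent standard Gaussian variables. We write $I$ for mutual information and $h$ for differential entropy, and use their standard properties [18].

**Lemma 1** (Fisher Memory as Estimation).

(a) $1-J(k)$ is the minimum mean-square error in estimating $\xi_k$ from $\mathbf X(0)$.

(b) For every $j\ge 0$,
$$\sum_{k\ge j}\log\frac1{1-J(k)}\le 2I\big((\xi_k)_{k\ge j};\mathbf H(0)\big).$$

(c) In a plain network, observing $\mathbf X(1),\mathbf X(2),\dots$ as well does not reduce the error in (a), and $J$ is non-increasing.

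*Proof.* (a) Setting $s(-k)=\theta$ amounts to shifting $\mathbf Z(-k)$ by $\theta\mathbf W$. The likelihood ratio of $\mathbf X(0)$ is therefore $\mathbb E[\exp(\theta\xi_k/\sigma-\theta^2/2\varepsilon)\mid\mathbf X(0)]$. Its $L^2$ derivative at $\theta=0$ is $\mathbb E[\xi_k\mid\mathbf X(0)]/\sigma$. Hence $J(k)=\operatorname{Var}\mathbb E[\xi_k\mid \mathbf X(0)]$.

(b) By independence, the mutual information is at least $\sum_{k\ge j} I(\xi_k;\mathbf H(0))$. By (a) and the maximum entropy property of the Gaussian, each term is at least $\frac12\log\frac1{1-J(k)}$.

(c) Later states are functions of $\mathbf X(0)$ and independent noise, which proves the first claim. By stationarity, $1-J(k)$ is then the error in estimating $\xi_{k+1}$ from $\mathbf X(-1),\mathbf X(0),\dots$. This is at most $1-J(k+1)$. ∎

## 3. The Effects of External Memory on Capacity

### 3.1 Capacity with external memory

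With unrestricted external memory, Lemma 1 reduces the problem to Shannon's coding theorems.

**Theorem 1** (Capacity of Memory-Augmented Networks). For every $\varepsilon>0$, every memory-augmented network satisfies
$$
\sum_{k\ge1}\log\frac1{1-J(k)}\le N^2\log\Big(1+\frac{\Lambda^2}{\varepsilon}\Big).\tag{4}
$$
Moreover, $\mathcal C_N^{\rm ext}/N^2\to\log(1+\Lambda^2/\varepsilon)$ as $N\to\infty$.

*Proof.* The variables $(\xi_k)_{k\ge1}\to\mathbf D(0)\to\mathbf H(0)$ form a Markov chain. Its last step consists of $N^2$ uses of a Gaussian channel with average power at most $\Lambda^2$. Lemma 1(b) gives Eq. 4. Since $J\le\log\frac1{1-J}$ and $J(0)\le1$, the upper bound on the limit follows.

Conversely, choose $u>0$ and $\gamma\in(0,1)$ with $u\log\frac1{1-\gamma}<\log(1+\Lambda^2/\varepsilon)$. By the source-channel coding theorem [18], $\lfloor uN^2\rfloor$ standard Gaussian variables can be sent through $N^2-1$ uses of this channel with average squared error at most $1-\gamma+o(1)$.

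Feed the input to one neuron whose drive is zero. Since $f$ is injective, the past states determine $\xi_1,\xi_2,\dots$. Let the drive of the other neurons be the channel input that encodes the latest $\lfloor uN^2\rfloor$ of these variables. Lemma 1(a) gives $J_{tot}\ge(u\gamma-o(1))N^2$. Let $u$ approach its upper limit, and then let $\gamma\to0$. ∎

### 3.2 The loss without external memory

The network of Theorem 1 displays a fresh codeword at every step. A plain network has to compute its drive from its own noisy state, and this has a cost.

**Theorem 2** (Upper Bound for Plain Networks). There are $C$ and $\varepsilon_0>0$, depending only on $f$ and $\Lambda$, such that for all $\varepsilon<\varepsilon_0$ and all $N$, every plain network satisfies
$$
\sum_{k\ge L}\log\frac1{1-J(k)}\le N^2\,(L-\log L+C).
$$
The same holds, with $n$ in place of $N^2$, for every vector network of $n$ neurons and gain at most $\Lambda$.

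*Proof.* Write the stationary network as $H_j=\Phi(H_{j-1})+Z_j$ in $\mathbb R^n$, where $\Phi(y)=Af(y)+b$. Let $M_j(y)$ be the Jacobian of the iterate $\Phi^j$ at $y$, with $M_0=\mathbf I$. Set
$$
K=2(1+\Lambda)(1+\|f''\|_\infty),\qquad t=\Big\lfloor\frac{L}{24\log K}\Big\rfloor,\qquad \delta=\sigma^{1/2}.
$$
Then $t\le L$ and $K^{6t}\le1/\delta$. By Lemma 1(b) and the Markov property, it suffices to prove
$$
\tfrac2n I(H_0;H_t)\le L-\log t+C.\tag{5}
$$

*Step 1: linearization.* For a random vector, put $\|Y\|_p=\max_i(\mathbb E|Y_i|^p)^{1/p}$. In these norms, $\Phi$ and multiplication by any of its Jacobians increase distances by a factor of at most $\Lambda$. The Taylor remainder of $\Phi$ for an increment $\Delta$ has $\|\cdot\|_2$ norm at most $\Lambda\|f''\|_\infty\|\Delta\|_4^2$. Also $\|Z_j\|_4\le 2\sigma$.

Suppose $\|H_0-Y\|_4\le\rho$, where $\rho\ge\sigma$. Induction on $j$ gives $\|H_j-\Phi^j(Y)\|_4\le K^j\rho$ and
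$$
H_j=\Phi^j(Y)+M_j(Y)(H_0-Y)+\sum_{i=1}^jM_{j-i}(\Phi^i(Y))Z_i+e_j,\qquad \|e_j\|_2\le K^{2j}\rho^2.\tag{6}
$$

Define $\psi_j(Y)=\frac1n\mathbb E\log\det\big(M_j(Y)M_j(Y)^T+\delta\mathbf I\big)$. We claim that
$$
|\psi_j(Y)-\psi_j(Y')|\le2\qquad\text{if } j\le t\text{ and }\|Y-Y'\|_2\le\delta.\tag{7}
$$
Telescoping the products shows that $E=M_j(Y')-M_j(Y)$ is dominated entrywise by
$$
\|f''\|_\infty\sum_{i=0}^{j-1}|A|^{j-i}\operatorname{diag}\big(|\Phi^i(Y)-\Phi^i(Y')|\big)|A|^i,
$$
where absolute values are entrywise. Each absolute row sum of $E$ thus has $L^2$ norm at most $j\|f''\|_\infty\Lambda^{2j}\delta\le K^{3j}\delta$. Hence $\mathbb E\|E\|_F^2\le n\delta$.

With $S=M_j(Y)M_j(Y)^T+\delta\mathbf I$, we have $M_j(Y')M_j(Y')^T+\delta\mathbf I\preceq2(S+EE^T)$ and $\log\det(S+EE^T)\le\log\det S+\|E\|_F^2/\delta$. So $\psi_j(Y')\le\psi_j(Y)+\log2+1$, and Eq. 7 follows by symmetry.

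*Step 2: a state of high entropy prevents contraction.* Let $Y$ be the drive $\Phi(H_{-1})$ rounded to the grid $\delta\mathbb Z^n$. It takes at most $(3\Lambda/\delta)^n$ values, and $\|H_0-Y\|_4\le\delta$. For $j\le t$, Eq. 6 gives
$$
H_j-\Phi^j(Y)=M_j(Y)(H_0-Y)+r,\qquad \|r\|_2\le2K^{2t}\sigma\le\delta^{3/2}.
$$
The matrices $S^{-1/2}M_j(Y)$ and $\delta^{1/2}S^{-1/2}$ have operator norm at most $1$. Thus $S^{-1/2}(H_j-\Phi^j(Y))$ has expected squared Euclidean length at most $4n\delta^2$, and
$$
h(H_j\mid Y)\le\tfrac n2\log(8\pi e\delta^2)+\tfrac n2\psi_j(Y).
$$
Now $h(H_0)=h(H_j)\le n\log(3\Lambda/\delta)+h(H_j\mid Y)$. The powers of $\delta$ cancel, and Eq. 7 yields
$$
\psi_j(H_0)\ge\tfrac2nh(H_0)-C\qquad(0\le j\le t).\tag{8}
$$

*Step 3: noise accumulates.* Apply Eq. 6 with $Y=H_0$ and $\rho=\sigma$. Writing $G_i=M_{t-i}(\Phi^i(H_0))$, we obtain
$$
H_t=\Phi^t(H_0)+\Gamma+Z_t+e_t,\qquad \Gamma=\sum_{i=1}^{t-1}G_iZ_i,
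$$
where $\|e_t\|_2\le\sigma$ and $e_t$ does not depend on $Z_t$. Let $Z'$ be an independent copy of $Z_t$. Given $H_0$, the vector $\Gamma+Z'$ is Gaussian with covariance $\varepsilon\Sigma$, where $\Sigma=\sum_{i=1}^tG_iG_i^T\succeq\mathbf I$. Therefore
$$
\begin{aligned}
h(H_t\mid H_0)-h(Z_t)&=I(Z_1,\dots,Z_{t-1},Z';H_t\mid H_0)\\
&\ge I(\Gamma+Z';H_t\mid H_0)\\
&\ge h(\Gamma+Z'\mid H_0)-h(Z'-Z_t-e_t)\\
&\ge\tfrac12\mathbb E\log\det\Sigma-\tfrac n2\log3 .
\end{aligned}
$$
Since $t\delta\le1$, we have $2\Sigma\succeq\sum_i(G_iG_i^T+\delta\mathbf I)$. Concavity of $\log\det$ gives
$$
\tfrac1n\mathbb E\log\det\Sigma\ge\log\frac t2+\frac1t\sum_{i=1}^t\psi_{t-i}(\Phi^i(H_0)).
$$
Here $\|\Phi^i(H_0)-H_i\|_2\le K^t\sigma\le\delta$. By Eq. 7, stationarity and Eq. 8, every summand is at least $\frac2nh(H_0)-C$. Hence
$$\tfrac2nh(H_t\mid H_0)\ge-L+\log t+\tfrac2nh(H_t)-C,$$
which is Eq. 5. ∎

## 4. Storing Past Inputs in a Plain Matrix Network

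We now build the components of a network that nearly meets Theorem 2. Information circulates in long analog delay lines, and passes through digital restoring circuits once per lap. These circuits are shared by all the words in a line, so they occupy a vanishing fraction of the neurons.

From now on $\varepsilon$ is sufficiently small in terms of $f$. In Sections 4.1–4.4, implied constants depend only on $f$. Every neuron that we use has gain at most $\lambda$.

### 4.1 The bias matrix as a clock

A *clocked network* of period $N'$ is a vector network
$$
x(t)=f\big(Ax(t-1)+b(t)+\mathbf 1_{\{t\equiv0\bmod N'\}}\,s(t)\,\mathbf e_1+z(t)\big),
$$
where the bias $b(t)$ is any $N'$-periodic sequence. Neuron $1$ is its *input neuron*, and $t\bmod N'$ is its *phase*.

**Lemma 2** (Rotating Columns). Given a clocked network with at most $N$ neurons, period $N'\le N$ and gain at most $\Lambda$, there is a plain $N\times N$ network that runs $N'$ time-shifted copies of it. Copy $r$ occupies column $t-r\bmod N'$ at time $t$, and receives the inputs $s(t)$ with $t\equiv r\bmod N'$.

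*Proof.* Number the columns from $0$, and give unused rows and columns zero weights. Take $\mathbf U^T=A$. Let $\mathbf V$ move column $c-1$ to column $c$, modulo $N'$. Let column $c$ of $\mathbf B$ be $b(c)$, and let $\mathbf W$ have a single entry $1$, in row $1$ and column $0$. Column $c$ of the drive is then $A\mathbf X_{\cdot,c-1}(t-1)+b(c)$, as required. ∎

Each copy thus has a noiseless periodic program, and $N'$ steps in which to process each input. It remains to design one clocked network.

### 4.2 Gates and amplifiers

Put $\nu=\sigma L$. A *unit* is a neuron or, in Section 4.5, a bundle of neurons. It is *sound* at a given time if its output is within $\nu$ of $f(\text{drive})$. A *fault* is a noise value larger than $\nu$ in magnitude. Faults are independent and have probability at most $\varepsilon$. A neuron without a fault is sound.

A value $x\in[-1,1]$ *carries* the bit $\beta\in\{\pm1\}$ if $\beta x\ge3/4$. A *gate* is a unit whose drive is $\lambda$ times the mean of its inputs. Each input is the output of a unit, the negative of one, or a bias value $\pm1$. A gate with one input is a *repeater*, and a chain of $2\lceil L\rceil$ repeaters is an *amplifier*.

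**Lemma 3** (Digital Operation).

(a) If at least two thirds of the inputs of a sound gate carry $\beta$, then its output carries $\beta$, whatever the other inputs are.

(b) There is $x_*\in[7/8,1]$ such that, if the input of a sound amplifier satisfies $\beta x\ge\nu$, then its output is within $3\nu$ of $\beta x_*$.

*Proof.* Take $\beta=1$. In (a), the mean input is at least $\frac23\cdot\frac34-\frac13=\frac16$, so the output is at least $7/8-\nu$.

For (b), concavity gives $f(\lambda x)-\nu\ge4x$ on $[\nu,1/6]$. The signal therefore enters $[3/4,1]$ within $\lceil L\rceil$ steps, and stays there. The map $x\mapsto f(\lambda x)$ sends this interval into $[7/8,1]$. By concavity, its slope there is at most $\frac{1/8}{3/4-1/6}<\frac12$. Let $x_*$ be its fixed point. After $\lceil L\rceil$ more steps, the distance to $x_*$ is at most $2^{-L}+2\nu\le3\nu$. ∎

Reading $+1$ as true, three-input gates compute majority, AND and OR, and hence all Boolean circuits. We use the *selector*
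$$
\operatorname{MAJ}(y,\;v\wedge c,\;v\vee\neg c).\tag{9}
$$
If $c$ carries $-1$, it reproduces the bit carried by $y$, whatever the value of $v$. If $c$ carries $+1$, it reproduces the bit carried by $v$, whatever the value of $y$.

A circuit is *layered* if every connection joins consecutive layers. It accepts a new input at every step, and each input meets each neuron once.

### 4.3 Analog delay lines

The next lemma is the source of the factor $L$ in the capacity. The line distorts the value that it carries, so we read the value with thresholds that are distorted in the same way.

**Lemma 4** (Delay Line). Let $T=\lceil L^8\rceil$. There is an integer $q\le L$ with
$$2q\log2=L-34\log L+O(1),$$
and a layered circuit with $q$ inputs, $q$ outputs, at least $T$ layers and $T+O(L^7)$ neurons, with the following property. If the inputs carry a word $\beta\in\{\pm1\}^q$ that meets no fault, then the outputs carry $\beta$.

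*Proof.* Choose $C_0\ge1$ such that $f$ is analytic on the complex disc $|z|\le1/C_0$, with $|f(z)-z|\le C_0|z|^2$ and $|f'(z)-1|\le C_0|z|$ there. Put $a=1/(8C_0T)$. Let $q$ be the largest integer with $a2^{-q}\ge8T\nu$. This gives the stated value of $q$.

We need two facts about the iterates $f^i$ with $i\le T$. First, $f$ maps $[-a,a]$ into itself, so on this interval
$$
(f^i)'\ge(1-C_0a)^T\ge\tfrac12.\tag{10}
$$
Second, $f$ moves a point of the disc $|z|\le4a$ by at most $16C_0a^2=2a/T$. Hence $f^i$ is analytic and bounded by $4a\le1$ on $|z|\le2a$. Cauchy's estimates give
$$
f^i(av)=\sum_{k\ge0}c_kv^k,\qquad|c_k|\le2^{-k}.\tag{11}
$$

*Writing and transport.* Put $y_j=a\sum_{k\le j}\beta_k2^{-k}$, with $y_0=0$. Pass the inputs through amplifiers, and feed output $k$ with weight $a2^{-k}/x_*$ to the first neuron of a chain of $T$ neurons. Each later neuron has its predecessor's output as its drive. The first drive is within $\nu$ of $y_q$. Since $f$ is $1$-Lipschitz, neuron $i$ of the chain outputs $f^i(y_q)$ up to an error of at most $(i+1)\nu\le2T\nu$.

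*Reading.* We recover $\beta_1,\dots,\beta_q$ in turn. Since $\beta_j(y_q-y_{j-1})\ge a2^{-q}$, Eq. 10 gives
$$
\beta_j\big(f^i(y_q)-f^i(y_{j-1})\big)\ge4T\nu.
$$
Suppose $\beta_1,\dots,\beta_{j-1}$ are available. Evaluate $O(L)$ terms of Eq. 11 at $v=y_{j-1}/a\in[-1,1]$, by Horner's rule with $O(L)$ binary digits and hard-wired coefficients. Uniformly in $i$, this is a Boolean circuit of $O(L^3)$ gates. It produces signs $\gamma_1,\dots,\gamma_{\lceil L\rceil}$ with
$$\Big|\sum_k\gamma_k2^{-k}-f^i(y_{j-1})\Big|\le\nu.$$

Amplify these signs. Feed them, with weights $-2^{-k}/x_*$, to a comparator neuron that also receives neuron $i$ of the chain with weight $1$. The comparator's drive, multiplied by $\beta_j$, is at least $4T\nu-2T\nu-5\nu\ge4\nu$. Its output $x$ therefore satisfies $\beta_jx\ge f(4\nu)-\nu\ge\nu$, and one more amplifier produces $\beta_j$.

Insert repeaters so that each reading stage is layered, passes on the earlier bits, and has the same number $\Delta=O(L^3)$ of layers. A stage then has $O(L^6)$ neurons. Stage $j$ reads neuron $i=T-(q-j)\Delta$ of the chain, which exists because $q\Delta=O(L^4)$. The whole circuit is layered and has the stated size. ∎

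### 4.4 Self-correcting rings

Faults have a fixed positive probability, so a word that is kept for $N^2$ steps meets many of them. We therefore need an error-correcting code. A position is *bad* if it does not carry the intended bit. Its value may then be anywhere in $[-1,1]$.

**Lemma 5** (Corrector). Let $d>40$, let $\alpha=10^{-5}d^{-2}$, and let $\ell$ be a multiple of $d$. There are a binary linear code of length $\ell$ and dimension $\ell'=\ell(1-40/d)$, and a layered circuit of $O(d\ell)$ neurons whose depth depends only on $d$, with the following property. If a codeword enters with $e\le\alpha\ell/2$ bad positions and meets $e'$ faults, then it leaves with at most $e/2+e'$ bad positions.

The proof is given in Appendix A.

Take $d=\lceil L\rceil$, and let $\ell$ be a multiple of $qd$. A *ring* is a closed loop with three parts:

1. $\ell/q$ delay lines in parallel;
2. $\lceil\log_2(4q)\rceil$ correctors in series;
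3. a *write layer* of $\ell$ selectors (Eq. 9), whose outputs feed the delay lines.

In the write layer, $y$ comes from the last corrector. The data $v_1,\dots,v_\ell$ and a common control bit $c$ come from outside the ring.

The loop has length $P\ge T$, which does not depend on $\ell$. It contains $P$ circulating *slots*, one for each residue of time modulo $P$. A ring has $(\ell T/q)(1+O(1/L))$ neurons and room for $P\ell'$ message bits. The number of message bits per neuron is therefore at least
$$
q-O(1)=\frac{L-34\log L-O(1)}{2\log2}.\tag{12}
$$

Put $\mu=\alpha\ell/(8q)$. A slot *holds* a codeword if it leaves the write layer with at most $3\mu$ bad positions. A lap of a slot through the three parts is *good* if it meets at most $\mu$ faults.

**Lemma 6** (Retention). A lap is good with probability at least $1-e^{-\kappa\ell}$, where $\kappa>0$ does not depend on $\ell$. At the end of a good lap:

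(a) if $c$ carries $+1$ and $v$ carries a codeword, the slot holds that codeword, whatever it contained before;

(b) if $c$ carries $-1$ and the slot held a codeword, it still holds that codeword.

*Proof.* A lap meets at most $2T\ell$ neurons, and $2T\ell\varepsilon\le\mu/2$ for small $\varepsilon$. Hoeffding's inequality gives the probability bound.

In (a), each fault damages at most one selector. In (b), at most $4\mu$ delay lines receive a bad input or contain a fault. They produce at most $4\mu q=\alpha\ell/2$ bad positions. By Lemma 5, this bound persists through the correctors, and at most $\mu+\mu$ bad positions remain after the last one. The write layer adds at most $\mu$. ∎

### 4.5 A reliable controller

The rings are written by a small finite-state machine. Since Definition 2 concerns the stationary regime, the machine has to recover from any initial state. This includes states in which its registers carry no bits at all.

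From here on, $\varepsilon$ is fixed and $N\to\infty$. Implied constants may depend on all fixed parameters. The period is $N'=P\lfloor N/P\rfloor$. At phase $0$, the input neuron, which has zero drive, outputs $f(\sigma\xi)$ for a standard Gaussian $\xi$. We call $\xi$ the *sample* of that period. Under Lemma 2, the samples of the $N'$ copies are exactly the variables $\xi_k$.

**Lemma 7** (Controller). Fix a finite set $\Theta\subset\mathbb R$ and $\eta>0$. Consider a finite-state machine that reads one bit for each $\theta\in\Theta$ per step, and is given by a Boolean circuit with $O(N^{2/3}\log N)$ gates and state bits. There is a clocked network of $o(N)$ neurons for which, from any initial state and over any $O(N^2)$ time steps, the following hold with probability $1-o(1)$ from the second full period on.

(a) The network performs one step of the machine per period, beginning in some state of the machine. Designated units carry the state bits at all times, and the output bits during the second half of each period.

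(b) The bit read for $\theta$ equals $\operatorname{sign}(\xi-\theta)$ whenever the current sample satisfies $|\xi-\theta|\ge\eta$.

*Proof.* *Bundles.* A bundle is a set of $G=\lceil\log^2N\rceil$ neurons with the same drive. Its output is their mean, so using it as an input does not increase the gain. Let $\bar f(y)=\mathbb Ef(y+\sigma\xi)$. This function is odd and strictly increasing, and $|\bar f-f|\le\sigma$.

Fix $\tau\in(0,\sigma]$. By Hoeffding's inequality, a bundle's output is within $\tau$ of $\bar f(\text{drive})$ except with conditional probability at most $2e^{-G\tau^2/2}$. By a union bound, we may assume that this holds for all bundles at all the times considered. All bundles are then sound. Every gate below is a bundle.

*Sampling.* For each $\theta$, use a bundle whose drive is the output of the input neuron minus $f(\sigma\theta)$. Choose $\tau$ so small that $|\xi-\theta|\ge\eta$ implies $|\bar f(f(\sigma\xi)-f(\sigma\theta))|\ge3\tau$. The bundle's output then has the correct sign and magnitude at least $2\tau$.

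For small $\varepsilon$, we have $\bar f(y)\ge y/2$ on $[0,\lambda\nu]$. A repeater therefore at least doubles any magnitude in $[2\tau,\nu]$, and it keeps larger magnitudes above $\nu$. So $\lceil\log_2(\nu/\tau)\rceil$ repeaters followed by an amplifier produce a value that carries $\operatorname{sign}(\xi-\theta)$.

*Resolving undecided values.* A *resolver* is a chain of $G$ sections. Each section is a bundle with drive $x+x'/4$, followed by an amplifier. Here $x$ is the input of the section, and $x'=f(z')$ is the output of a private neuron with zero drive. If $x$ carries a bit, the section outputs the same bit.

For any $x$, the noise $z'$ has the sign of $x$ and magnitude at least $1$ with a conditional probability $p_0>0$ that does not depend on $N$. In that case the drive has magnitude at least $f(1)/4$, and the section's output carries a bit. The probability that this happens in none of the sections is at most $(1-p_0)^G$. By another union bound, we may assume that every value that passes through a resolver emerges carrying a bit.

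*Registers.* Each state bit is a selector (Eq. 9) whose input $y$ is its own output. Its input $v$ comes from a resolver. Its control $c$ is a bias that equals $+1$ at one loading phase and $-1$ at all others. The sampled bits pass through resolvers into registers of the same kind. The common loading phase, which is $O(G)$, is chosen to catch the sample from phase $0$.

Every resolver has been traversed by the time of the load in the first full period. After that load, all registers carry bits, and they keep them until the next load. The machine's circuit reads the registers and feeds the resolvers of the state bits. It settles in $o(N)$ steps, which proves (a) and (b). The number of neurons is $O(N^{2/3}G^2\log N)=o(N)$. ∎

## 5. The Memory Capacity

It remains to choose which bits to store. We use the successive refinability of the Gaussian source, due to Equitz and Cover [19]; see [20] for any number of stages.

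**Lemma 8** (Successive Refinement [19, 20]). Let $0=g_0\le g_1\le\dots\le g_p<1$ and $\delta>0$. There are a block length $m$, measurable maps $Q_j:\mathbb R^m\to\{\pm1\}^{r_j}$, and decoders $R_j$, such that for a standard Gaussian vector $\boldsymbol\xi\in\mathbb R^m$ and $1\le j\le p$,
$$
\frac{2r_j\log2}{m}\le\log\frac{1-g_{j-1}}{1-g_j}+\delta,\qquad \frac1m\mathbb E\big|\boldsymbol\xi-R_j\big(Q_1(\boldsymbol\xi),\dots,Q_j(\boldsymbol\xi)\big)\big|^2\le1-g_j+\delta .
$$

Our network discards the finer descriptions as an input grows older.

**Theorem 3** (Attainable Memory Curves). Let $\varepsilon$ be sufficiently small. Let $g:(0,\infty)\to[0,1)$ be non-increasing, with
$$
\int_0^\infty\log\frac1{1-g(u)}\,du\le L-35\log L.
$$
Then there is a sequence of plain $N\times N$ networks such that, for every $u>0$,
$$\liminf_{N\to\infty}J(\lfloor uN^2\rfloor)\ge g(u).$$

*Proof.* Fix $u_1>\dots>u_p>0$ and a small $\delta>0$, and put $g_j=g(u_j)$. We construct networks with
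$$
J(\lfloor u_jN^2\rfloor)\ge g_j-2\delta-o(1)\qquad(1\le j\le p).\tag{13}
$$
This suffices. A diagonal argument gives the conclusion on a countable dense set that contains the discontinuities of $g$. The monotonicity of $J$ extends it to all $u$.

*Step 1: a finite quantizer.* Apply Lemma 8. The decoders have finite range, so changing the maps $Q_j$ on a set of small probability changes the errors by little. Approximating their level sets by finite unions of boxes, we may take the $Q_j$ to be Boolean functions of the signs of $\xi_i-\theta$, for $\theta$ in a finite set $\Theta$.

Let $\mathrm{err}_j(\boldsymbol\xi)$ be the largest squared error of $R_j$ that can result when the signs with $|\xi_i-\theta|<\eta$ are replaced by arbitrary bits. For a fine enough approximation and small enough $\eta$, dominated convergence gives
$$
\mathbb E\,\mathrm{err}_j(\boldsymbol\xi)\le m(1-g_j+2\delta).\tag{14}
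$$

*Step 2: the clocked network.* Let $\ell$ be the least multiple of $qd$ above $N^{1/3}$. A *frame* consists of $\ell'$ consecutive blocks of $m$ samples. It lasts $F=m\ell'N'=o(N^2)$ time steps. For each of the $r_j$ output bits of $Q_j$, provide a *bank* of rings with $n_j$ slots in total. Here $n_j$ is the least multiple of $P$ that is at least $u_jN^2/F+3$.

The controller keeps the sign bits of the latest $m\ell'$ samples, a counter modulo $m\ell'$, and a cyclic pointer for each bank. Out-of-range values of the counter and the pointers are reset to zero. The counter advances once per period. When it is zero, the controller applies the maps $Q_j$ to the $\ell'$ blocks. For each bank, it encodes the resulting $\ell'$ bits with the code of Lemma 5, writes the codeword into the slot given by the pointer, and advances the pointer.

Linear encoding takes $O(\ell^2)$ gates. There are $O(N/\ell)$ slots, and the bit that says whether a given slot is to be written takes $O(\log N)$ gates. Lemma 7 therefore applies.

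To perform the writes, send each bank's codeword to the data inputs of all its rings. The control bit of a ring is the OR, over its $P$ slots, of the slot's write bit ANDed with a bias pulse. We compute it by a layered circuit of bundles. Each pulse lasts one step and occurs near phase $3N'/4$. Since $P$ divides $N'$, it can be timed to reach the write layer together with its slot. At all other times the control carries $-1$, even while the write bits are unsettled. These circuits use $o(N)$ neurons.

*Step 3: the number of neurons.* With $u_{p+1}=0$, summation by parts and the monotonicity of $g$ give
$$
\sum_ju_j\log\frac{1-g_{j-1}}{1-g_j}=\sum_j(u_j-u_{j+1})\log\frac1{1-g_j}\le L-35\log L .
$$
The number of message bits in all the banks is therefore
$$
\sum_jr_jn_j\ell'=N\sum_j\frac{r_ju_j}m+o(N)\le N\,\frac{L-35\log L+\delta\sum_ju_j}{2\log2}+o(N).
$$
Take $\delta\le1/\sum_ju_j$ and compare with Eq. 12. The rings use at most a fixed fraction, less than one, of $N$ neurons. Everything else uses $o(N)$. For large $N$, Lemma 2 turns the clocked network into a plain matrix network.

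*Step 4: the memory curve.* Fix $j$ and put $k_0=\lfloor u_jN^2\rfloor$. The samples at the lags $k_i=k_0+iN'$, $0\le i<\ell'$, all enter the same copy. Follow this copy from time $-\lceil(u_1+1)N^2\rceil$ to time $P$. Whatever its initial state, with probability $1-o(1)$ the conclusions of Lemma 7 hold, the bundles of Step 2 are sound, and all laps are good. Call this event $\mathcal G$.

On $\mathcal G$, the controller processes frames correctly after a start-up time of $O(F)$. The frame that contains the sample at lag $k_i$ is written at a time in $(-k_i,-k_i+F]$, which is before time $0$. A codeword for $Q_{j'}$ is overwritten $n_{j'}F$ steps after it is written. For $j'\le j$ this happens after time $P$, because
$$n_{j'}F\ge u_jN^2+3F\ge k_i+2F.$$
By Lemma 6, the slots hold these codewords until then.

An observer of $\mathbf X(0),\dots,\mathbf X(P)$ can read the counter, the pointers, and every slot as it leaves the write layer. Repeated fault-free application of the corrector recovers each held codeword exactly. The counter and the pointers identify its frame. The observer then applies $R_j$ and obtains estimates $\hat\xi_{k_i}$. Off $\mathcal G$, any estimate left undefined by this procedure is set to zero.

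On $\mathcal G$, the sum $\sum_i(\xi_{k_i}-\hat\xi_{k_i})^2$ is at most the sum of $\mathrm{err}_j$ over the blocks that meet the window. There are only $m$ possible alignments of the blocks. For each alignment, the latter sum divided by $\ell'$ converges in $L^1$ to $\mathbb E\,\mathrm{err}_j/m$, by the law of large numbers. The same is then true of the maximum over the alignments.

The estimates are bounded, so the complement of $\mathcal G$ contributes $o(1)$ to the average error, by the Cauchy–Schwarz inequality. Lemma 1(a), Lemma 1(c) and Eq. 14 now give
$$
1-J(k_0)\le\frac1{\ell'}\sum_i\big(1-J(k_i)\big)\le\frac1{\ell'}\sum_i\mathbb E(\xi_{k_i}-\hat\xi_{k_i})^2\le1-g_j+2\delta+o(1).
$$
This is Eq. 13. ∎

**Corollary 3.1** (Capacity of Saturating Matrix Networks). Eq. 1 holds for all sufficiently small $\varepsilon$. The same bounds hold for the optimal capacity per neuron of vector networks of gain at most $\Lambda$. For $N$ large in terms of $\varepsilon$,
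$$
\log L-O(1)\le\frac{\mathcal C_N^{\rm ext}-\mathcal C_N}{N^2}\le35\log L+O(1),
$$
where the implied constants depend only on $f$ and $\Lambda$.

*Proof.* Theorem 2 gives $J_{tot}\le L+1+N^2(L-\log L+C)$. For the lower bound, apply Theorem 3 to $g=\gamma\mathbf 1_{(0,u]}$, where $u\log\frac1{1-\gamma}=L-35\log L$. Since $J$ is non-increasing, $J_{tot}\ge(u\gamma-o(1))N^2$. Now let $\gamma\to0$.

A vector network of $n$ neurons can contain a matrix network with $N=\lfloor\sqrt n\rfloor$, and Theorem 2 applies to it directly. The last claim follows from Theorem 1. ∎

**Corollary 3.2** (All Limiting Memory Curves). Call a non-increasing function $g:(0,\infty)\to[0,1)$ *attainable* if there are networks, one for each $\varepsilon$ and $N$, such that
$$
\liminf_{\varepsilon\to0}\;\liminf_{N\to\infty}J(\lfloor uLN^2\rfloor)\ge g(u)
$$
at every continuity point $u$ of $g$. For plain networks and for memory-augmented networks alike, $g$ is attainable if and only if
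$$
\int_0^\infty\log\frac1{1-g(u)}\,du\le1 .
$$

*Proof.* Necessity follows from Eq. 4 and Fatou's lemma. For sufficiency, apply Theorem 3 to the function $u\mapsto g\big(u/(L-35\log L)\big)$. ∎

For example, the longest lag at which a fraction $\gamma$ of the input Fisher information can be retained is asymptotically $N^2L/\log\frac1{1-\gamma}$.

**Remark 1.** The construction also recalls signals of finite amplitude. Suppose the inputs $s(t)$ are independent $\mathcal N(0,v)$ variables. Replace the sampling thresholds $f(\sigma\theta)$ by $f(\sqrt{v+\varepsilon}\,\theta)$. The proof of Theorem 3 then applies to the normalized sum of the signal and the noise at the input neuron. It shows that $\mathbf X(0)$ explains a fraction of at least $g(u)\,v/(v+\varepsilon)-o(1)$ of the variance of $s(-\lfloor uN^2\rfloor)$.

## 6. Discussion and Future Work

We determined the optimal Fisher memory of saturating matrix RNNs to leading order, together with the order of the second term. This answers the three questions of [4] at small noise. A matrix network with $O(N^2)$ parameters matches, to leading order, the best dense network with $N^4$ parameters. Saturation, which limits linear operation to a capacity of order $N$, permits a capacity of about $N^2\log(1/\varepsilon)$ when it is used for error correction. External memory strictly increases the optimal capacity of the state, but only by $\Theta(\log\log(1/\varepsilon))$ per neuron.

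The results have several limitations. We take $N\to\infty$ before $\varepsilon\to0$, and the sizes required by the construction are far too large for simulation. The weights are designed by hand, and we make no claim that training finds them. The construction uses the bias matrix, places no bound on fan-out, and needs a nonlinear readout. In a nonlinear network the Fisher information depends on the reference input, and we evaluate it at $s\equiv0$. Finally, Theorem 1 concerns the state, as in [4], and does not bound the information held inside the external memory itself.

Three problems remain open. The coefficient of $\log\log(1/\varepsilon)$ is only known to lie between $1$ and $35$. The exact capacity of plain networks at a fixed noise level is unknown. We also do not know whether a queue with scalar read weights, as proposed in [4], is enough to close the gap to the Shannon limit.

## Appendix A. Proof of Lemma 5

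*The graph.* Take $\ell$ bit nodes of degree $40$ and $40\ell/d$ check nodes of degree $d$, and match their half-edges uniformly at random. Multiple edges are allowed.

Fix a set $S$ of $u\le\alpha\ell$ bits, and reveal its $40u$ edges in turn. Call an edge a *repeat* if it reaches a check that an earlier one has reached. Given the earlier edges, this has probability at most $40ud/(40\ell-40u)\le2ud/\ell$. The probability that some set of size $u$ has at least $2u$ repeats is therefore at most
$$
\binom\ell u\binom{40u}{2u}\Big(\frac{2ud}\ell\Big)^{2u}\le\Big(\frac{1600e^3d^2u}\ell\Big)^u\le3^{-u}.
$$
These bounds sum to less than one, so we can fix a graph in which no such set exists.

A check that receives $k\ge2$ edges from $S$ accounts for $k-1\ge k/2$ repeats. Hence, whenever $|S|\le\alpha\ell$, at most $4|S|$ of the edges from $S$ share their check with another edge from $S$.

*The code and the circuit.* At each check, require the product of the bits along its $d$ edges to be $+1$. These constraints define a linear code of dimension at least $\ell'$, and we take a subcode of dimension $\ell'$.

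For each bit and each of its $40$ edges, compute the product along the other $d-1$ edges of that check, using a private layered tree of $O(d)$ gates. The output for the bit is a gate whose inputs are these $40$ products. Since the trees are private, a fault affects at most one output.

*The number of bad outputs.* Let $E$ be the set of bad inputs, with $|E|\le\alpha\ell/2$. Call an edge *spoiled* if another edge of its check ends in $E$. Without faults, the product computed for an unspoiled edge carries the correct bit.

Let $E'$ be the set of bits with at least $14$ spoiled edges. A bit outside $E'$ has at least $27$ unspoiled edges out of $40$. By Lemma 3(a), its output is correct unless its own circuit has a fault.

If $E$ is empty, so is $E'$. Otherwise, take $E''\subseteq E'$ of size $\min(|E'|,|E|)$, and apply the property of the graph to $S=E\cup E''$. This gives $14|E''|\le4|E|+4|E''|$, so $|E''|\le0.4|E|$. Hence $E''=E'$ and $|E'|\le|E|/2$. Adding at most one bad output for each fault proves the lemma. ∎
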